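\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[font={small,it}]{caption}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\wstar}{w^{\ast}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{\vspace{-1.5cm}\bf A Short Proof of $O(d)$ Regret for\\ Efficient Online Inverse Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai et al.\ showed that online inverse linear optimization has a deterministic proper learner whose
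regret is $O(d)$ at all horizons and whose rounds take $O(d^{2})$ operations. We prove this in half
a page, with a slightly smaller constant. The algorithm is the online Newton step with the inverse
Gram matrix applied twice instead of once. Its analysis expands one square and uses the
Sherman--Morrison formula; it needs no self-normalization, no fractional matrix powers and no
spectral inequalities. For the regret bound alone we give a second, still shorter proof, which
compares two integrals and works in every norm.
\end{abstract}

\section{Introduction}\label{sec:intro}

A trainee at a freight desk proposes a route for each shipment, and then watches the senior
dispatcher book one. The dispatcher trades fuel against tolls and delay at rates that nobody has
written down, and the trainee is never told what a bad proposal would have cost. How much must the
trainee lose, in total, before the proposals are as good as the bookings? With $\Ball$ the Euclidean
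unit ball of $\R^{d}$, the standard model is as follows.

\smallskip
\noindent\textit{Online inverse linear optimization.} An expert has a secret objective
$\wstar\in\Ball$. In round $t=1,2,\dots$:
\begin{enumerate}
\itemsep0pt \parskip0pt
\item an adaptive adversary presents a nonempty compact menu $X_t\subseteq\Ball$;
\item the learner proposes $\hat x_t\in X_t$;
\item the learner is shown the expert's choice $x_t$, a maximizer of $\ip{\wstar}{\cdot}$ on $X_t$.
\end{enumerate}
\smallskip

The regret is $R_T:=\sum_{t\le T}\ip{\wstar}{x_t-\hat x_t}$. A learner is \emph{proper} if $\hat x_t$
maximizes a nonzero linear objective that was fixed before $X_t$ appeared. We are interested in
bounds on $R_T$ that do not depend on $T$, and in how little it takes to prove one.

\paragraph{History.} B\"armann, Pokutta and Schneider \cite{Barmann17} introduced the problem and
proved $R_T=O(\sqrt T)$. Logarithmic bounds followed: $O(d^{4}\ln T)$ by Besbes, Fonseca and Lobel
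\cite{Besbes25}, and $O(d\ln T)$ by Gollapudi et al.\ \cite{GGKMPS}, who also proved the horizon-free
bound $\exp(O(d\ln d))$. Sakaue, Tsuchiya, Bao and Oki \cite{SakaueONS} and Sakaue \cite{SakaueSOP}
reached $O(d\ln T)$ with fast second-order updates. Cai et al.\ \cite{Cai26} then gave a proper
learner with regret $O(d)$ and $O(d^{2})$ work per round; they credit an earlier improper and
inefficient $O(d)$ rule to Dewasurendra. Their theorem is the one we reprove.

The optimal order has since been shown to be $\sqrt d$. Sakaue \cite{SakaueMMW} attained it with a
randomized rule, and Gupta et al.\ \cite{Gupta26} attained it deterministically in polynomial time
by revoking old updates of the metric. Sakaue \cite{SakaueSL} extended revocation to online convex
optimization, and Zhou \cite{Zhou26} brought its cost down to $O(d^{2})$ in every round. These
sharper bounds take more machinery (Table~\ref{tab:proofs}), and the argument of \cite{Cai26} is the
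shortest earlier proof of $O(d)$ that we know. We simplify that result; we do not recover $\sqrt d$.

\begin{table}[t]
\centering\scriptsize
\begin{tabular}{@{}llll@{}}
\toprule
Method & $\Reg_T/R$ & Cost of round $t$ & Ingredients of the analysis \\
\midrule
Cai et al.\ \cite{Cai26} & $6\sqrt3\,d$ & $O(d^{2})$ &
  Sherman--Morrison, $H^{-1/2}$, Klein's inequality, spectral Jensen \\
Gupta et al.\ \cite{Gupta26} & $O(\sqrt d)$ & $O(td^{2}+t^{2}d)$ &
  Sherman--Morrison, piecewise linear moves, accounting for revocations \\
Zhou \cite{Zhou26} & $O(\sqrt d)$ & $O(d^{2})$ &
  revocations, a fractional trace power, scheduling of delayed updates \\
\midrule
\textbf{Section~\ref{sec:alg}} & $10\,d$ & $O(d^{2})$ & Sherman--Morrison \\
\textbf{Section~\ref{sec:centroid}} & $8\,d$ & $(t+1)^{O(d)}$ &
  $\vol(2\Ball)=2^{d}\vol(\Ball)$ \\
\bottomrule
\end{tabular}
\caption{Some deterministic horizon-free bounds for the cutting-plane game, and what their proofs use.}
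\label{tab:proofs}
\end{table}

\paragraph{Reduction to a cutting-plane problem.} The theorem of \cite{Cai26} is stated for the
following game from \cite{GGKMPS}. There the replies are unit vectors; allowing shorter ones costs
us nothing.

\smallskip
\noindent\textit{Cutting planes with a strong separation oracle.} The learner knows a radius $R>0$,
and a point $\wstar$ with $\|\wstar\|\le R$ is hidden. In round $t=1,2,\dots$:
\begin{enumerate}
\itemsep0pt \parskip0pt
\item the learner announces $p_t\in\R^{d}$;
\item the oracle, knowing $p_t$, replies with any $v_t\in\Ball$ such that
      $r_t:=\ip{\wstar-p_t}{v_t}\ge0$.
\end{enumerate}
The learner sees $v_t$ but not the loss $r_t$, and its regret is $\Reg_T:=\sum_{t\le T}r_t$.
\smallskip

We recall how a strategy for $R=1$ yields a proper learner \cite{GGKMPS,Cai26,Gupta26}. Let
$\hat x_t$ maximize $\ip{p_t}{\cdot}$ on $X_t$, using a fixed nonzero objective instead if $p_t=0$,
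and pass $v_t=(x_t-\hat x_t)/2\in\Ball$ to the strategy. The choices of $\hat x_t$ and $x_t$ give
$\ip{p_t}{v_t}\le0\le\ip{\wstar}{v_t}$, so $r_t\ge\ip{\wstar}{v_t}\ge0$. The reply is therefore
legal, and
\begin{equation}\label{eq:transfer}
  R_T\;\le\;2\Reg_T .
\end{equation}

\subsection{Our Results}\label{sec:results}

We prove Theorem~1.1 of \cite{Cai26}, together with its running time, with $10$ in place of
$6\sqrt3\approx10.39$.

\begin{theorem}\label{thm:main}
A deterministic algorithm that knows only $R$ and performs $O(d^{2})$ arithmetic operations per
round guarantees
\[
  \Reg_T\;\le\;10\,dR
\]
at all horizons $T$, against all $\wstar$ with $\|\wstar\|\le R$ and all strong separation oracles.
\end{theorem}

By \eqref{eq:transfer}, inverse optimization has a deterministic proper learner with $R_T\le20d$,
whose only further work is one linear optimization per round. Section~\ref{sec:alg} contains the
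whole proof of Theorem~\ref{thm:main}. Section~\ref{sec:centroid} is independent of it: a slower
algorithm achieves $8dR$, with an analysis that involves no matrices at all.

\paragraph{The algorithm.} We keep the ordinary regularized Gram matrix of the replies, and
precondition with its inverse \emph{square}:
\begin{equation}\label{eq:sm}
  A_{t+1}=A_t+v_tv_t^{\top},\qquad p_{t+1}=p_t+\eta\,A_{t+1}^{-2}v_t .
\end{equation}
With exponent $-1$ this would be the online Newton step of Hazan, Agarwal and Kale \cite{HAK},
without its projection.

\paragraph{Analysis idea.} The outline is that of \cite{Cai26}: follow the distance to $\wstar$ in
a growing metric $H_t$, pay for the steps out of $\tr(H_t^{-1/2})$, and keep the distance bounded by
induction. In \cite{Cai26} the rank-one update is applied to $H_t$ itself. It must then be weighted
by $1/\|v_t\|_{H_t^{-1}}$, and the main work is to estimate its effect on $\tr(H_t^{-1/2})$, which
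takes Klein's trace inequality and Jensen's inequality over the spectrum.

Our change is to apply the rank-one update to the \emph{square root} of the metric: in
\eqref{eq:sm} the metric is $H_t=A_t^{2}$. The trace power is now $\tr(A_t^{-1})$, and its decrease
can be read off from Sherman--Morrison. Although $H_t$ need no longer increase in the semidefinite
order, the distance is easy to follow, because updating $A_t$ adds exactly $r_tv_t$ to the vector
$A_t(\wstar-p_t)$.

\paragraph{Related ideas elsewhere.} Updating a factor of a metric goes back to Shor's space
dilation \cite{Shor}. Zhou \cite{Zhou26} stores a factor to avoid square roots in the
implementation, while the analysis still uses a fractional trace power. Elliptical potential bounds
for higher powers of the inverse Gram matrix appear in Carpentier, Vernade and Abbasi-Yadkori
\cite{CVA}, and the trace of an inverse is also a potential in \cite{Gupta26}.
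Section~\ref{sec:centroid} starts from the density method of Paes Leme, Podimata and Schneider
\cite{PPS}, who multiply one density by affine factors, query its centroid, and obtain $O(d\ln T)$.
Its last step resembles the volume argument of Blum and Kalai \cite{BK} for universal portfolios.
To our knowledge, the use of \eqref{eq:sm} for this game and the second density that cancels the
logarithm are both new.

\section{Regret of the Squared Metric Algorithm}\label{sec:alg}

\begin{quote}
\textbf{Algorithm SM.} Let $\eta=8dR$, $p_1=0$ and $A_1=4d\,I$. In round $t$ announce $p_t$, receive
$v_t$, and apply \eqref{eq:sm}.
\end{quote}

Every $A_t$ is symmetric with $A_t\succeq4I$. We follow a single nonnegative potential,
\[
  \Phi_t\;=\;\|z_t\|^{2}+\eta^{2}\tr\bigl(A_t^{-1}\bigr),\qquad\text{where } z_t=A_t(\wstar-p_t).
\]
Section~\ref{sec:round} bounds its change over a round, and Section~\ref{sec:bound} sums the changes.

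\subsection{One round}\label{sec:round}

\begin{lemma}[Potential drop]\label{lem:drop}
For every $t$, $\ \Phi_{t+1}\le\Phi_t-\bigl(2\eta-\tfrac94\|z_t\|\bigr)r_t$.
\end{lemma}

\begin{proof}
Put $u=A_{t+1}^{-1}v_t$ and $y=A_{t+1}(\wstar-p_t)=z_t+r_tv_t$. Then $z_{t+1}=y-\eta u$, and
$\ip{y}{u}=r_t$ by the symmetry of $A_{t+1}$. Since $0\le r_t\le\|\wstar-p_t\|\le\frac14\|z_t\|$, we
have $\|y\|^{2}\le(\|z_t\|+r_t)^{2}\le\|z_t\|^{2}+\frac94\|z_t\|r_t$. Therefore
\begin{equation}\label{eq:dist}
  \|z_{t+1}\|^{2}\;=\;\|y\|^{2}-2\eta r_t+\eta^{2}\|u\|^{2}
  \;\le\;\|z_t\|^{2}-\bigl(2\eta-\tfrac94\|z_t\|\bigr)r_t+\eta^{2}\|u\|^{2}.
\end{equation}
The Sherman--Morrison formula for $A_t=A_{t+1}-v_tv_t^{\top}$ reads
$A_t^{-1}=A_{t+1}^{-1}+uu^{\top}/(1-\ip{v_t}{u})$, where $0\le\ip{v_t}{u}\le\frac14$. Taking traces,
\begin{equation}\label{eq:trace}
  \tr\bigl(A_{t+1}^{-1}\bigr)\;\le\;\tr\bigl(A_t^{-1}\bigr)-\|u\|^{2}.
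\end{equation}
Add $\eta^{2}$ times \eqref{eq:trace} to \eqref{eq:dist}.
\end{proof}

\subsection{The regret bound}\label{sec:bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Initially $\Phi_1\le(4dR)^{2}+\eta^{2}/4=\eta^{2}/2$. If $\Phi_t\le\eta^{2}/2$, then
$\frac94\|z_t\|\le\frac{9}{4\sqrt2}\eta\le\frac85\eta$, and Lemma~\ref{lem:drop} gives
\[
  \Phi_{t+1}\;\le\;\Phi_t-\tfrac25\eta\,r_t\;\le\;\eta^{2}/2 .
\]
By induction this holds for all $t$. Summing, $\frac25\eta\Reg_T\le\Phi_1\le\eta^{2}/2$, that is,
$\Reg_T\le\frac54\eta=10\,dR$.

For the running time, store $A_t^{-1}$. With $h=A_t^{-1}v_t$ we have
$A_{t+1}^{-1}=A_t^{-1}-hh^{\top}/(1+\ip{v_t}{h})$, so a round consists of three matrix--vector
products and a rank-one update, which is $O(d^{2})$ operations.
\end{proof}

\begin{remark}[Arithmetic and iterates]
The algorithm uses only $+,-,\times,\div$. Its queries remain near the hidden point without any
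projection, since $\|\wstar-p_t\|\le\|z_t\|/(4d)\le\sqrt2\,R$.
\end{remark}

\section{Regret of the Two-Centroid Algorithm}\label{sec:centroid}

When running time is not an issue, the potential can be replaced by a quantity that is exactly
conserved. We take $R=1$; for general $R$, play for the hidden point $\wstar/R$ and announce $Rp_t$.

\begin{quote}
\textbf{Algorithm TC.} In round $t$ form the two unnormalized densities
\[
  P_t(x)=\prod_{s<t}\bigl(6+\ip{x-p_s}{v_s}\bigr)\ \text{ on }2\Ball,\qquad
  Q_t(x)=\prod_{s<t}\bigl(6+\ip{x}{v_s}\bigr)\ \text{ on }\Ball .
\]
Let $a_t\in2\Ball$ and $b_t\in\Ball$ be their centroids, and announce $p_t=a_t-b_t$.
\end{quote}

Inductively $\|p_s\|\le3$, so each factor takes values in $[1,11]$ on its domain, and the centroids
are well defined.

\begin{theorem}\label{thm:tc}
Algorithm TC satisfies $\Reg_T\le(11\ln2)\,d\le8d$ at all horizons $T$, against all
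$\wstar\in\Ball$ and all strong separation oracles.
\end{theorem}

\begin{proof}
The mean of an affine function is its value at the centroid. Round $t$ therefore multiplies the
mass of $P_t$ by $6+\ip{a_t-p_t}{v_t}$ and the mass of $Q_t$ by $6+\ip{b_t}{v_t}$. These numbers are
equal, so the ratio of the masses keeps its initial value $2^{d}$.

For $x\in\Ball$ we have $x+\wstar\in2\Ball$. If the $t$-th factor of $Q_{T+1}(x)$ is $q$, then the
$t$-th factor of $P_{T+1}(x+\wstar)$ is $q+r_t$, and since both lie in $[1,11]$,
\begin{equation}\label{eq:log}
  \ln(q+r_t)-\ln q\;\ge\;r_t/11 .
\end{equation}
Summing over $t$ gives $P_{T+1}(x+\wstar)\ge e^{\Reg_T/11}Q_{T+1}(x)$. Hence
\[
  2^{d}\int_{\Ball}Q_{T+1}\;=\;\int_{2\Ball}P_{T+1}\;\ge\;\int_{\Ball}P_{T+1}(x+\wstar)\,dx
  \;\ge\;e^{\Reg_T/11}\int_{\Ball}Q_{T+1}. \qedhere
\]
\end{proof}

\begin{remark}[Cost]
The densities are polynomials of degree less than $t$, and the average of a monomial over $\Ball$ is
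an explicit rational number. Expanding them computes $p_t$ exactly in $(t+1)^{O(d)}$ operations. So
TC is a deterministic algorithm meeting the regret bound of Theorem~\ref{thm:main}, but the
$O(d^{2})$ running time requires Section~\ref{sec:alg}.
\end{remark}

\section{Further Properties}\label{sec:further}

The proof of Theorem~\ref{thm:tc} does not need the ball to be round, and it uses the sign of $r_t$
only once. It therefore covers arbitrary norms and oracles that give illegal replies. Let
$r^{+}=\max(r,0)$ and $r^{-}=\max(-r,0)$.

\begin{proposition}[Any norm, any replies]\label{prop:general}
Run TC with $\Ball$ replaced by the unit ball of any norm on $\R^{d}$. If $\wstar$ has norm at most
$1$ and the replies are arbitrary vectors of dual norm at most $1$, then for every $T$,
\[
  \sum_{t\le T}r_t^{+}\;\le\;8d+11\sum_{t\le T}r_t^{-}.
\]
\end{proposition}

\begin{proof}
The geometric facts used in Section~\ref{sec:centroid} are the triangle inequality, the bound
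$|\ip{x}{v_t}|\le\|x\|$, and $\vol(2\Ball)=2^{d}\vol(\Ball)$. All three still hold. The slope of
$\ln$ on $[1,11]$ lies between $1/11$ and $1$, so \eqref{eq:log} holds for either sign of $r_t$ with
$r_t^{+}/11-r_t^{-}$ on the right. The comparison of integrals then gives
$\sum_{t\le T}(r_t^{+}/11-r_t^{-})\le d\ln2$.
\end{proof}

\paragraph{Comparison.} With $C=\sum_tr_t^{-}$ this is regret $O(d+C)$ for a learner that is not
told $C$, a guarantee asked for in \cite{Cai26}. For the Euclidean norm, Sakaue \cite{SakaueSL} has
already obtained the stronger $O(\sqrt d+C)$ in polynomial time. As a bound valid in every norm,
however, the order $d$ is best possible, by the coordinate adversary of \cite{SakaueONS,Cai26}. In
the $\ell_\infty$ norm, reply in round $j\le d$ with $v_j=\pm e_j$, signed so that
$\ip{p_j}{v_j}\le0$. Then $\wstar=\sum_{j\le d}v_j$ has norm $1$, and $r_j\ge1$ in each of these $d$
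rounds.

\begin{thebibliography}{99}
\small\itemsep0pt

\bibitem{Barmann17}
A.~B\"armann, S.~Pokutta and O.~Schneider.
Emulating the expert: inverse optimization through online learning. \emph{ICML}, 2017.

\bibitem{Besbes25}
O.~Besbes, Y.~Fonseca and I.~Lobel.
Contextual inverse optimization: offline and online learning.
\emph{Operations Research} 73(1):424--443, 2025.

\bibitem{BK}
A.~Blum and A.~Kalai.
Universal portfolios with and without transaction costs. \emph{Machine Learning} 35:193--205, 1999.

\bibitem{Cai26}
Y.~Cai, A.~Gupta, V.~Gupta, G.~Guruganesh, Y.~Jiang, C.~Liaw, A.~Mehta, R.~Paes Leme, G.~Velegkas
and D.~Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.

\bibitem{CVA}
A.~Carpentier, C.~Vernade and Y.~Abbasi-Yadkori.
The elliptical potential lemma revisited. arXiv:2010.10182, 2020.

\bibitem{GGKMPS}
S.~Gollapudi, G.~Guruganesh, K.~Kollias, P.~Manurangsi, R.~Paes Leme and J.~Schneider.
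Contextual recommendations and low-regret cutting-plane algorithms. \emph{NeurIPS}, 2021.

\bibitem{Gupta26}
A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme and D.~P.~Woodruff.
Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

\bibitem{HAK}
E.~Hazan, A.~Agarwal and S.~Kale.
Logarithmic regret algorithms for online convex optimization.
\emph{Machine Learning} 69:169--192, 2007.

\bibitem{PPS}
R.~Paes Leme, C.~Podimata and J.~Schneider.
Density-based algorithms for corruption-robust contextual search and convex optimization.
arXiv:2206.07528; preliminary version in \emph{COLT}, 2022.

\bibitem{SakaueSOP}
S.~Sakaue. Simple projection-free algorithm for contextual recommendation with logarithmic regret
and robustness. arXiv:2603.20826, 2026.

\bibitem{SakaueMMW}
S.~Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights.
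arXiv:2609.26978, 2026.

\bibitem{SakaueSL}
S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to
contextual search and online inverse optimization. arXiv:2611.27572, 2026.

\bibitem{SakaueONS}
S.~Sakaue, T.~Tsuchiya, H.~Bao and T.~Oki.
Online inverse linear optimization: efficient logarithmic-regret algorithm, robustness to
suboptimality, and lower bound. \emph{NeurIPS}, 2025.

\bibitem{Shor}
N.~Z.~Shor. \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.

\bibitem{Zhou26}
Z.~Zhou. Online inverse linear optimization with optimal regret rates and quadratic overhead per
round. arXiv:2612.23967, 2026.

\end{thebibliography}

\end{document}
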